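# A Sharp Nonconcavity Threshold for the RSS Model with a Dominant Technique

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the undiscounted model of Robinson, Solow and Srinivasan when one type of machine dominates the others. We ask how far the utility can depart from concavity before the golden-rule turnpike is lost, and what can take its place. Nonconcavity is measured by the largest factor by which the slope of the utility rises between adjacent intervals, and we compute the exact threshold for this factor. Below the threshold, every good program converges to the golden rule. Arbitrarily little above it, except in three degenerate parameter cases, every Lipschitz self-map of a compact subset of the line is reproduced, up to an affine change of variable and passage to a fixed iterate, by optimal Stiglitz production programs for a suitable increasing $C^1$ utility. In the same range there are smooth utilities for which all good programs approach a minimal set of arbitrarily large entropy. None of the three exceptions can be removed.

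**Keywords:** good program; nonconcave utility; optimal chaos; Stiglitz production program; turnpike

**MSC:** 49J99; 91B55; 37N40

## 1. Introduction and Preliminaries

The modern study of the Robinson–Solow–Srinivasan (RSS) model began with Khan and Mitra [1]. For a concave differentiable utility and a unique golden-rule technique, its long-run behavior is well understood: good programs converge to the golden-rule stock, except possibly at one value of a technological parameter [1–4]. Zaslavski [5] showed that good programs exist without concavity. In [6] he showed that, if one type of machine is the most effective, they can be chosen to invest in that type alone. These two results do not say where the programs go. In this paper we determine how much nonconcavity the golden rule withstands, and what can happen beyond that point.

The closest earlier results on complicated optimal dynamics concern discounted concave problems. Boldrin and Montrucchio [7] proved that every $C^2$ map is an optimal policy for some reduced utility and a small enough discount factor; see [8] for Lipschitz maps. Under suitable strict concavity assumptions, the entropy of an optimal policy must tend to zero as discounting disappears [9,10]. Chaotic optimal programs in the discounted RSS model were found by Khan and Mitra [11] and by Khan and Piazza [12].

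Here there is no discounting. In an abstract nonconcave problem it is trivial to make a map $f$ optimal, by using the reward $-|x'-f(x)|^2$. In our setting the technology is fixed, and we may choose only an increasing function of consumption, whose slope may vary by a prescribed factor.

Our proofs use the value-loss method [13] with a nonlinear valuation of the stock, as in [14]. The idea of choosing this valuation first and deriving the utility from it comes from [7].

Let $e(i)$ be the $i$th unit vector of $R^n$, let $e=(1,\dots,1)$, and write $uv$ for the inner product. Fix $a,b\in R^n$ with positive coordinates and $d\in(0,1]$. A machine of type $i$ is built with $a_i$ units of labor, yields $b_i$ units of consumption when operated by one unit of labor, and depreciates at rate $d$. A *program* is a sequence $\{x(t),y(t)\}_{t=0}^\infty$ in $R^n_+\times R^n_+$ such that, for all $t\ge0$,
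$$z(t):=x(t+1)-(1-d)x(t)\ge0,\qquad y(t)\le x(t),\qquad az(t)+ey(t)\le1 .$$
Every program is bounded, because $ax(t+1)\le(1-d)ax(t)+1$.

A *utility* is a continuous strictly increasing function $w:[0,\infty)\to[0,\infty)$. We use the following result of [5]; see Proposition 3 and Theorem 3 of [6].

**Theorem 1.** *For every utility $w$ there is a number $\mu$ such that, for each program, the sums $\sum_{t=0}^{T-1}(w(by(t))-\mu)$ either are bounded or tend to $-\infty$. From every initial stock there is a program for which they are bounded.*

A program with bounded sums is called *good*. Following [6], a program is *weakly maximal* if, for every $T$, it maximizes $\sum_{t<T}w(b\tilde y(t))$ among programs with $\tilde x(0)=x(0)$ and $\tilde x(T)\ge x(T)$. It is *optimal* if
$$\limsup_{T\to\infty}\sum_{t=0}^{T-1}\big(w(by(t))-w(b\tilde y(t))\big)\ge0$$
for every program with $\tilde x(0)=x(0)$. By Theorem 1, optimal programs are good.

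## 2. The Main Results

Throughout the paper we assume that there is a type $\sigma$ such that
$$b_\sigma/a_\sigma>b_i/a_i,\qquad b_\sigma\ge b_i\qquad\text{for all } i\ne\sigma. \tag{1}$$
This condition is vacuous if $n=1$, and it follows from the hypotheses of Theorem 6 of [6]. A *Stiglitz production program* is a program with $z_i(t)=0$ for all $i\neq\sigma$ and all $t$. Put
$$\rho=1-d,\qquad \gamma=1/a_\sigma,\qquad \xi=\gamma-\rho,\qquad \hat x=(1+da_\sigma)^{-1},\qquad \hat c=b_\sigma\hat x .$$
The golden-rule program is $x(t)=y(t)=\hat xe(\sigma)$.

By (1), consumption never exceeds $b_\sigma$. Write $w[c,c']=(w(c')-w(c))/(c'-c)$ and define
$$\kappa(w)=\sup\Big\{\frac{w[c_2,c_3]}{w[c_1,c_2]}:\ 0\le c_1<c_2<c_3\le b_\sigma\Big\}.$$
Then $w$ is concave on $[0,b_\sigma]$ if and only if $\kappa(w)\le1$. For a $C^1$ utility, $\kappa(w)\le\sup w'/\inf w'$. Set
$$\kappa^*=\begin{cases}1+da_\sigma,&\xi<0,\\ 1+da_\sigma(1-\xi),&0\le\xi\le1,\\ \big(1+da_\sigma(1-\xi)\big)^{-1},&\xi>1.\end{cases}$$
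Note that $1+da_\sigma=(1+\xi)/\gamma$ and $1+da_\sigma(1-\xi)=(1+\rho\xi)/\gamma$. We have $\kappa^*>1$ unless $\xi=1$.

**Theorem 2.** *If $\kappa(w)<\kappa^*$, then $\mu=w(\hat c)$ and every good program satisfies*
$$\sum_{t=0}^\infty\big(\|x(t)-\hat xe(\sigma)\|+\|y(t)-\hat xe(\sigma)\|\big)<\infty .$$
*For every $K>\kappa^*$ there is a utility with $\kappa(w)=K$ and $\mu>w(\hat c)$. For this utility no good program converges to the golden rule.*

The next theorem is our main result.

**Theorem 3.** *Assume that $d<1$, $\xi\notin\{0,1\}$ and $K>\kappa^*$. There is a natural number $N$, depending only on $a_\sigma,d,K$, with the following property. For every nonempty compact set $\Lambda\subset R$ and every Lipschitz map $f:\Lambda\to\Lambda$, there exist a $C^1$ utility $w$ with $\sup w'<K\inf w'$, a compact set $A\subset(0,\infty)$ and a continuous map $F:A\to A$ such that:*

*(i) $A$ is the union of compact sets $A_j=F^j(A_0)$, $0\le j<N$, which lie in pairwise disjoint intervals, and $F^N\circ\iota=\iota\circ f$ for an affine bijection $\iota:\Lambda\to A_0$;*

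*(ii) for every $s\in A$, the formulas $x(t)=F^t(s)e(\sigma)$, $y(t)=(1-az(t))e(\sigma)$ define a Stiglitz production program which is good, weakly maximal and optimal;*

*(iii) for every good program, from any initial stock, there are points $s_t\in A$ such that $\|x(t)-s_te(\sigma)\|\to0$ and $s_{t+1}-F(s_t)\to0$.*

*If $f$ is the restriction of a $C^\infty$ function, then $w$ can be chosen $C^\infty$. One can take $N=4$ if $\xi>0$ and $\rho\xi\ne1$, and $N=6$ if $\rho\xi=1$.*

For example, let $a_\sigma=1$ and $d=0.1$, so that $\kappa^*=1.09$. If marginal utility varies by a factor less than $1.09$, all good programs converge. If any larger factor is allowed, there is a smooth utility with optimal programs whose stocks, observed every fourth period and rescaled, follow the map $4u(1-u)$ on $[0,1]$.

Theorem 3 does not assert that optimal programs are unique; uniqueness can fail even for linear utility [15]. However, (iii) applies to all good programs, so complicated behavior can be made unavoidable.

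**Corollary 1.** *Assume that $d<1$, $\xi\notin\{0,1\}$, $K>\kappa^*$ and $H>0$. There are a $C^\infty$ utility with $\sup w'<K\inf w'$ and a minimal system $(A,F)$ of topological entropy greater than $H$ for which (ii) and (iii) hold. For every good program, the set of limit points of $\{x(t)\}$ is the whole of $Ae(\sigma)$. In particular, no good program is asymptotically periodic.*

**Proof.** There are minimal subshifts on finite alphabets with arbitrarily large entropy [16]. Take a one-sided one, on $\{0,\dots,k-1\}$, with entropy greater than $NH$. Embed it in $R$ by $(\alpha_j)\mapsto\sum_{j\ge0}\alpha_j(2k)^{-j}$, and let $\Lambda$ be the image. The shift becomes the map $f(u)=2k(u-i)$ on $\Lambda\cap[i,i+1/2]$, which is the restriction of a $C^\infty$ function.

Apply Theorem 3. By (i), $F$ is minimal and has entropy greater than $H$. The limit points of the sequence $\{s_t\}$ in (iii) form a nonempty closed $F$-invariant set, which must be $A$. □

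The restrictions on the parameters are necessary.

**Proposition 1.** *If $d=1$ or $\xi=0$, the conclusion of Theorem 3 fails for every $K>\kappa^*$. If $d<1$ and $\xi=1$, it fails for $1<K\le1/\rho$.*

Theorem 2 is proved in Section 3. Theorem 3 is deduced in Section 5 from two lemmas established in Section 4. Proposition 1 is proved in Section 6.

## 3. Proof of Theorem 2

With any program we associate the bounded sequences
$$X_t=bx(t)/b_\sigma-\hat x,\qquad Y_t=by(t)/b_\sigma-\hat x,\qquad \omega_t=\rho X_t-\gamma Y_t-X_{t+1}.$$
By (1) and the identity $(d+\gamma)\hat x=\gamma$,
$$-\hat x\le Y_t\le\min\{X_t,\,1-\hat x\}, \tag{2}$$
$$\omega_t=\gamma\Big(1-\frac{by(t)}{b_\sigma}\Big)-\frac{bz(t)}{b_\sigma}\ge\sum_{i\ne\sigma}\Big(\frac{a_i}{a_\sigma}-\frac{b_i}{b_\sigma}\Big)z_i(t)\ge0. \tag{3}$$
The coefficients in the last sum are positive, and $x_i(t+1)=\rho x_i(t)+z_i(t)$. Hence, for $i\ne\sigma$, the sequence $x_i(t)$ tends to zero if $\omega_t$ does, and is summable if $\omega_t$ is. We also have
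$$(1+\xi)Y_t+d(X_t-Y_t)+\omega_t=X_t-X_{t+1}. \tag{4}$$
Conversely, any sequences satisfying (2) and $X_{t+1}=\rho X_t-\gamma Y_t$ define a Stiglitz production program
$$x(t)=(\hat x+X_t)e(\sigma),\qquad y(t)=(\hat x+Y_t)e(\sigma), \tag{5}$$
for which $az(t)+ey(t)=1$.

Put $\Pi=\{(X,Y)\in R^2:Y\le X\}$ and $Y^\pm=\max\{\pm Y,0\}$. For $V:R\to R$ set
$$G_V(X,Y)=V(X)-V(\rho X-\gamma Y).$$
Let $V_*$ vanish at $0$ and be linear on each half-line, and let $W_*(Y)=G_{V_*}(Y,Y)=V_*(Y)-V_*(-\xi Y)$. The table defines the left and right slopes of $V_*$ and gives the resulting slopes of $W_*$.

| Case | Slopes of $V_*$ | Slopes of $W_*$ |
|---|---|---|
| $\xi<0$ | $\gamma/(1+\xi),\ \ 1$ | $\gamma,\ \ 1+\xi$ |
| $0\le\xi\le1$ | $\rho,\ \ 1$ | $\gamma,\ \ 1+\rho\xi$ |
| $\xi>1$ | $1,\ \ \rho$ | $1+\rho\xi,\ \ \gamma$ |

In each case $V_*$ is nondecreasing and $W_*(Y)$ is a positive multiple of $\kappa^*Y^+-Y^-$.

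**Lemma 1.** *$G_{V_*}(X,Y)\ge W_*(Y)$ for all $(X,Y)\in\Pi$.*

**Proof.** Away from corners, $\partial_XG_{V_*}=V_*'(X)-\rho V_*'(\rho X-\gamma Y)$. This is nonnegative if $\xi\ge0$, and also if $\xi<0$ and $X>0$. It remains to consider $\xi<0$ and $Y\le X\le0$. In that case $V_*$ is convex, so $G_{V_*}(\cdot,Y)$ is concave on $[Y,0]$. At both endpoints it equals $\gamma Y=W_*(Y)$. □

Assume that $\kappa:=\kappa(w)<\kappa^*$, and let $m=\inf\{w[c,\hat c]:0\le c<\hat c\}$. Then $w[\hat c,c]\le\kappa m$ for $\hat c<c\le b_\sigma$. Therefore $m>0$ and
$$w(by(t))-w(\hat c)\le mb_\sigma(\kappa Y_t^+-Y_t^-).$$
The golden-rule program shows that $\mu\ge w(\hat c)$. Thus, for a good program, the partial sums of $\kappa Y_t^+-Y_t^-$ are bounded below.

By Lemma 1 and (3), $W_*(Y_t)\le V_*(X_t)-V_*(X_{t+1})$. Hence the partial sums of $\kappa^*Y_t^+-Y_t^-$ are bounded above. Subtraction gives $\sum Y_t^+<\infty$, and then $\sum Y_t^-<\infty$. By (4), the nonnegative sequences $X_t-Y_t$ and $\omega_t$ are summable. Consequently $|X_t|$ is summable, and so are $x_i(t)$ and $y_i(t)$ for $i\ne\sigma$. This proves the asserted summability. Since good programs exist and satisfy $by(t)\to\hat c$, we get $\mu=w(\hat c)$.

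Now let $K>\kappa^*$ and $w(c)=\hat c+K(c-\hat c)^+-(c-\hat c)^-$, so that $\kappa(w)=K$. For an integer $P\ge2$ and a small $s\neq0$, define $P$-periodic sequences by
$$X_j=(-\xi)^js\quad(0\le j<P),\qquad Y_j=(\rho X_j-X_{j+1})/\gamma .$$
Then $Y_j=X_j$ for $0\le j\le P-2$.

If $\xi\ge0$, take $P=2$, with $s>0$ for $\xi\le1$ and $s<0$ for $\xi>1$. Then $Y_1=-(1+\rho\xi)s/\gamma$ and $X_1-Y_1=(1-\xi^2)s/\gamma\ge0$. Over one period, $\sum Y_j^-/\sum Y_j^+=\kappa^*$.

If $\xi<0$, take $s>0$. Then $Y_{P-1}<0<X_{P-1}$, and the same ratio tends to $(1+\xi)/\gamma=\kappa^*$ as $P\to\infty$.

In either case (5) gives a periodic program with average utility greater than $w(\hat c)$. Hence $\mu>w(\hat c)$. Theorem 2 is proved.

## 4. Auxiliary Results

In this section $d<1$, $\xi\notin\{0,1\}$ and $K>\kappa^*$. We first construct a cycle with zero value loss along which some machines are idle at two or more dates. At such a date the next stock can be varied freely. We then use one of these dates to apply a compressed copy of $f$, and the others to undo the compression.

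A piecewise affine function is understood to be continuous and to have finitely many corners.

**Lemma 2.** *There exist points $(\bar X_j,\bar Y_j)\in\Pi$, indexed modulo some $N$, with $\bar X_{j+1}=\rho\bar X_j-\gamma\bar Y_j$, and piecewise affine functions $V_0,W_0:R\to R$ with positive slopes, such that*
$$L_0(X,Y):=G_{V_0}(X,Y)-W_0(Y)\ge0\quad\text{on }\Pi$$
*and the largest slope of $W_0$ is less than $K$ times the smallest. Moreover, with*
$$J=\{j:\bar Y_j<\bar X_j\},\qquad Z_j=\{X\ge\bar Y_j:L_0(X,\bar Y_j)=0\},$$
*the following properties hold.*

*(C1) The $\bar X_j$ are distinct, the $\bar Y_j$ are distinct and are not corners of $W_0$, and $|J|\ge2$.*

*(C2) If $j\notin J$, there is $\beta>0$ such that $L_0(Y,Y)=0$ and $L_0(X,Y)\ge\beta(X-Y)$ for all $Y$ near $\bar Y_j$ and all $X\ge Y$.*

*(C3) If $j\in J$, then $L_0$ vanishes in a neighborhood of $(\bar X_j,\bar Y_j)$.*

*(C4) The sets $Z=\bigcup_{j\in J}Z_j$ and $Z'=\bigcup_{j\in J}(\rho Z_j-\gamma\bar Y_j)$ are disjoint.*

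*(C5) If $i,j,k\in J$, $\bar X_i\in Z_j$ and $\rho\bar X_i-\gamma\bar Y_j=\bar X_{k+1}$, then $\bar X_i\ge\bar X_j$.*

**Proof.** We shall choose $P\ge2$ and distinct numbers $R_1,\dots,R_m$, where $m\in\{2,3\}$. Put $\eta=(-\xi)^{P-1}$ and $N=mP$. The stocks $\bar X_j$ are, in cyclic order,
$$R_1,\,-\xi R_1,\dots,\eta R_1,\ R_2,\,-\xi R_2,\dots,\eta R_m .$$
They determine the $\bar Y_j$. We have $\bar Y_j=\bar X_j$ except at the stocks $\eta R_i$, where $\gamma\bar Y_j=\rho\eta R_i-R_{i+1}$ (with $R_{m+1}=R_1$). In each case below, these exceptional dates form $J$.

Observe that if $m=2$ and $\rho\eta\ne-1$, then each of the numbers $\rho\eta R_1-R_2$ and $\rho\eta R_2-R_1$ has only one representation as $\rho\eta R_i-R_k$. So the $\bar Y_j$, $j\in J$, are distinct and (C5) holds.

We write $X'=\rho X-\gamma Y$ and note that $X'\ge-\xi Y$ on $\Pi$.

*Case 1: $0<\xi<1$.* Take $V_0=V_*$, $W_0=W_*$, $P=m=2$ and $(R_1,R_2)=(1,\theta)$, where $1<\theta<\xi^{-2}$. Since $R_{i+1}>\xi^2R_i$, the exceptional dates satisfy $\bar Y_j<\bar X_j<0$. At the other dates $\bar Y_j>0$.

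For $Y>0$ we have $\partial_XL_0\ge d$. For $Y<0$ we have $X'>0$, so $\partial_XL_0$ equals $0$ if $X<0$ and $d$ if $X>0$. Thus $Z_j=[\bar Y_j,0]$ for $j\in J$, while $Z'\subset(0,\infty)$. As $\rho\eta=-\rho\xi\neq-1$, all the assertions follow.

*Case 2: $\xi>1$.* Take $V_0=V_*$, $W_0=W_*$, $P=2$ and $R_i=-\theta^{i-1}$, where $\xi<\theta<\xi^2$. Let $m=2$ if $\rho\xi\ne1$, and $m=3$ otherwise. Again $R_{i+1}>\xi^2R_i$, so the exceptional dates satisfy $0<\bar Y_j<\bar X_j$. At the other dates $\bar Y_j<0$.

For $Y<0$ we have $X'>0$ and $\partial_XL_0\ge\rho d$. For $Y>0$, $\partial_XL_0$ equals $0$ if $X'<0$ and $\rho d$ if $X'>0$. Thus $Z\subset(0,\infty)$ and $Z'\subset(-\infty,0]$. This settles the case $m=2$, and gives (C2)–(C4) for $m=3$.

If $\rho\xi=1$, then $\rho\eta R_i-R_k=\theta^{i-1}+\theta^{k-1}$. This number determines the unordered pair $\{i,k\}$, because
$$2<1+\theta<2\theta<1+\theta^2<\theta+\theta^2<2\theta^2 .$$
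Hence (C1) holds, and in (C5) we need only consider the interchange of $i$ and $k$. For the steps $\eta R_1\to R_2$ and $\eta R_2\to R_3$, the interchange increases the starting stock. For the step $\eta R_3\to R_1$ it gives the starting stock $\xi$. This stock is not in $Z_j$, since $\gamma\xi=1+\xi^2<1+\theta^2=\gamma\bar Y_j$. So (C5) holds.

*Case 3: $\xi<0$.* Put $q=-\xi$, so that $0<q<\rho$ and $\gamma=\rho-q$. Choose $\lambda>1$ with $\lambda^2\kappa^*<K$. Set $M=\lambda(1-q)$ and $p_-=\gamma/M$; then $p_-<\rho$. For each integer $k$ let
$$p_k=\min\big\{1,\ \max\{p_-,\ \lambda-(\lambda-\rho)q^k\}\big\}.$$
Let $V_0(0)=0$, and let $V_0$ have slope $p_-$ on $(-\infty,0)$ and slope $p_k$ on $(q^{-k},q^{-k-1})$. This function is convex and piecewise affine. Its slope is less than $\rho$ to the left of $1$, equal to $\rho$ on $(1,1/q)$, greater than $\rho$ to the right of $1/q$, and equal to $1$ near $+\infty$.

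The increasing map $p\mapsto qp+M$ sends $\lambda-(\lambda-\rho)q^{k-1}$ to $\lambda-(\lambda-\rho)q^k$, and does not decrease any $p\le1$. Hence $p_k\le qp_{k-1}+M$. Also $p_k-qp_{k-1}\ge(1-q)p_-=\gamma/\lambda$. Write $G=G_{V_0}$. It follows that all slopes of
$$\Phi(Y):=G(Y,Y)=V_0(Y)-V_0(qY)$$
belong to $[\gamma/\lambda,M]$.

We need three lower bounds for $G$ on $\Pi$. First, $\partial_XG\ge0$ for $X>1$, and $\partial_XG\ge p_1-\rho>0$ for $X>1/q$. Thus $G(X,Y)\ge\Phi(Y)$ if $Y\ge1$.

Second, let $Y\le1$ and put $\tilde Y=\min\{X,1\}$. Since $\partial_YG\le\gamma\le M$,
$$G(X,Y)\ge G(X,\tilde Y)-M(\tilde Y-Y)\ge\Phi(\tilde Y)-M(\tilde Y-Y)\ge\Phi(1)-M(1-Y).$$

Third, there are constants $C$ and $Y^\circ<0$ such that, for $Y\le Y^\circ$, the minimum of $G(\cdot,Y)$ on $[Y,\infty)$ equals $\gamma Y+C$ and is attained exactly on $[1,1/q]$. Indeed, if $-Y$ is large and $X\ge0$, then $G(X,Y)$ is $V_0(X)-\rho X+\gamma Y$ plus a constant. This gives the claim on $[0,\infty)$ and defines $C$. On $[Y,0]$ the function $G(\cdot,Y)$ is concave. Its endpoint values $G(0,Y)$ and $G(Y,Y)=\gamma Y/\lambda$ both exceed $\gamma Y+C$ when $-Y$ is large.

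Define
$$W_0(Y)=\begin{cases}\Phi(Y),&Y\ge1,\\ \Phi(1)-M(1-Y),&Y^\circ\le Y\le1,\\ \min\{W_0(Y^\circ)+\gamma\lambda^{-1}(Y-Y^\circ),\ \gamma Y+C\},&Y<Y^\circ.\end{cases}$$
The second and third bounds give $W_0(Y^\circ)\le\gamma Y^\circ+C$, so $W_0$ is continuous. All three together give $L_0\ge0$ on $\Pi$. The ratio of any two slopes of $W_0$ is at most $M\lambda/\gamma=\lambda^2\kappa^*<K$. For all sufficiently negative $Y$ we have $W_0(Y)=\gamma Y+C$, and then $L_0(\cdot,Y)$ vanishes on $[Y,\infty)$ exactly at the points of $[1,1/q]$.

Take $m=2$, distinct $s_1,s_2\in(1,1/q)$, and $R_i=q^{1-P}s_i$. The exceptional stocks are $s_1,s_2$, and the corresponding $\bar Y_j$ tend to $-\infty$ as $P\to\infty$. So (C3) and (C4) hold for large $P$. The other $\bar Y_j$ are the numbers $q^{-k}s_i\in(q^{-k},q^{-k-1})$, $1\le k<P$, which gives (C2). Since $\rho\eta>0$, (C1) and (C5) hold as well. Lemma 2 is proved. □

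**Lemma 3.** *Let $N$ be as in Lemma 2, and let $\Lambda,f$ be as in Theorem 3. There exist a compact set $B=\bigcup_{j<N}B_j\subset R$ and a continuous map $h:B\to B$ which have property (i), with $h$ strictly decreasing on one of the $B_j$. There also exist a continuous strictly increasing $V:R\to R$ and a $C^1$ function $W:R\to R$ with $0<\sup W'<K\inf W'$, such that $L:=G_V-W$ is nonnegative on $\Pi$ and its zero set in $\Pi$ is*
$$\Gamma=\{(X,(\rho X-h(X))/\gamma):X\in B\}.$$
*If $f$ is the restriction of a $C^\infty$ function, then $W$ can be chosen $C^\infty$.*

**Proof.** Renumber the cycle so that $0\in J$. Since $V_0$ has a constant positive slope near $+\infty$,
$$L_0(X,Y)\to\infty\ \text{ as }X\to\infty,\text{ uniformly for bounded }Y. \tag{6}$$
In particular, $Z$ and $Z'$ are compact.

*Step 1. The maps.* Extend $f$ to a compactly supported Lipschitz function on $R$, of class $C^\infty$ in the smooth case. Since $|J|\ge2$ and $\xi\ne0$, we can choose $E>0$ such that
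$$D:=(-E)^{|J|-1}(-\xi)^{N-|J|}$$
satisfies $\mathrm{Lip}(f)\le\rho|D|/2$. For $\delta>0$ define
$$h_j(X)=\begin{cases}\bar X_1+\delta D^{-1}f((X-\bar X_0)/\delta),&j=0,\\ \bar X_{j+1}-E(X-\bar X_j),&j\in J\setminus\{0\},\\ -\xi X,&j\notin J.\end{cases}$$
Put $B_0=\bar X_0+\delta\Lambda$ and $B_{j+1}=h_j(B_j)$ for $0\le j\le N-2$. As $\delta\to0$, the set $B_j$ shrinks to $\bar X_j$. For small $\delta$ these sets lie in disjoint intervals, and we let $h=h_j$ on $B_j$. Then
$$h^N(\bar X_0+\delta u)=\bar X_0+\delta f(u),\qquad u\in\Lambda,$$
and $h$ is strictly decreasing on $B_j$ for $j\in J\setminus\{0\}$.

Let $g_j(X)=(\rho X-h_j(X))/\gamma$. This is the identity if $j\notin J$, and its difference quotients are at least $\rho/(2\gamma)$ if $j\in J$. So $g_j$ is an increasing homeomorphism of $R$. Denote its inverse by $\zeta_j$. As $\delta\to0$, the set $g_j(B_j)$ shrinks to $\bar Y_j$. Also $\zeta_j(Y)\to\bar X_j$ as $(\delta,Y)\to(0,\bar Y_j)$.

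*Step 2. A valuation which singles out the cycle.* Put $E_0=0$ and $E_j=E$ for $j\in J\setminus\{0\}$. We construct $\tau>0$ and a compactly supported $C^\infty$ function $U$, both independent of $\delta$, such that for every $j\in J$,
$$U(X)=-\tfrac12(X-\bar X_{j+1})^2\quad\text{near }\bar X_{j+1}, \tag{7}$$
$$U(X)=Q_j(X):=\tau\bar X_j+\tfrac12\rho E_j(X-\bar X_j)^2\quad\text{near }\bar X_j, \tag{8}$$
$$U(X)-U(\rho X-\gamma\bar Y_j)>\tau\bar X_j\quad\text{for }X\in Z_j\setminus\{\bar X_j\}. \tag{9}$$
By (C4), we may define $U$ separately near $Z'$ and near $Z$. Near $Z'$, choose it to satisfy (7) and to be negative at all points of $Z'$ other than the $\bar X_{k+1}$, $k\in J$.

Let $i,j\in J$. We claim that, for small $\tau$, condition (9) holds near $\bar X_i$ when its first term $U(X)$ is replaced by $Q_i(X)$.

- If $i=j$, the difference of the two sides is $\frac12(\rho E_j+\rho^2)(X-\bar X_j)^2$.
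- If $\bar X_i\notin Z_j$, a neighborhood of $\bar X_i$ misses $Z_j$.
- If $i\ne j$ and $\bar X_i\in Z_j$, the difference at $\bar X_i$ is $\tau(\bar X_i-\bar X_j)-U(\rho\bar X_i-\gamma\bar Y_j)$. When this value of $U$ is zero, the difference is positive by (C5) and (C1). Otherwise that value is negative, and the difference is positive for small $\tau$.

The claim follows by continuity. Condition (9) also holds when its first term is replaced by any constant greater than $\tau\max_j\bar X_j$, and it is preserved by convex combinations of that term. Gluing the $Q_i$ to such a constant by a partition of unity defines $U$ near $Z$.

*Step 3. Insertion of $f$.* Set
$$V_1(X)=U(X)-\rho\int_{-\infty}^X(h_0(s)-\bar X_1)\,ds .$$
This is a bounded $C^1$ function with bounded derivative. As $\delta\to0$, it tends to $U$ uniformly, and the support of $V_1'-U'$ shrinks to $\bar X_0$.

By (C3), (7) and (8), there is $r>0$ with the following property for all small $\delta$. If $j\in J$, $|X-\bar X_j|\le r$ and $|Y-\bar Y_j|\le r$, then $(X,Y)\in\Pi$, $L_0(X,Y)=0$ and
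$$\partial_XG_{V_1}(X,Y)=-\rho(h_j(X)-\bar X_{j+1})+\rho(\rho X-\gamma Y-\bar X_{j+1})=\rho\gamma\,(g_j(X)-Y). \tag{10}$$

Fix $j\in J$, and note that $G_U(\bar X_j,\bar Y_j)=\tau\bar X_j$. By (9), $Z_j$ has a compact neighborhood $Z_j^*$ such that $G_U(X,\bar Y_j)-\tau\bar X_j$ has a positive lower bound on $\{X\in Z_j^*:|X-\bar X_j|\ge r\}$. Combine this with (10), the uniform convergence $V_1\to U$, and Step 1. We obtain an open interval $I_j\ni\bar Y_j$, independent of $\delta$, such that for all small $\delta$ and all $Y\in I_j$:

(a) $\zeta_j(Y)$ is the unique minimizer of $G_{V_1}(\cdot,Y)$ on $Z_j^*$, $\zeta_j(Y)\ge Y$, and $L_0(\zeta_j(Y),Y)=0$.

By (6) and the continuity of $L_0$, after shrinking $I_j$ we also have:

(b) $L_0$ has a positive lower bound on $\{(X,Y)\in\Pi:Y\in I_j,\ X\notin Z_j^*\}$.

For $j\notin J$, choose an open interval $I_j\ni\bar Y_j$ on which (C2) holds. By (C1), we may assume that the closures of all the $I_j$ are disjoint and contain no corner of $W_0$. Now fix $\delta$ so small that the preceding statements hold and $g_j(B_j)\subset I_j$ for all $j$.

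Define $\Omega(Y)=G_{V_1}(\zeta_j(Y),Y)$ for $Y\in I_j$. This function is $C^1$. For $j\notin J$ this is clear. For $j\in J$ and $Y,\tilde Y\in I_j$, property (a) places $\Omega(\tilde Y)-\Omega(Y)$ between the values of $G_{V_1}(X,\tilde Y)-G_{V_1}(X,Y)$ at $X=\zeta_j(\tilde Y)$ and at $X=\zeta_j(Y)$. Hence $\Omega'(Y)=\partial_YG_{V_1}(\zeta_j(Y),Y)$, which is continuous. In the smooth case $V_1$ and $\zeta_j$ are $C^\infty$, and so is $\Omega$.

For all small $\varepsilon>0$, all $j$, all $Y\in I_j$ and all $X\ge Y$,
$$L_0(X,Y)+\varepsilon\big(G_{V_1}(X,Y)-\Omega(Y)\big)\ge0,\quad\text{with equality exactly when }X=\zeta_j(Y). \tag{11}$$
For $j\in J$ this follows from (a), (b) and the boundedness of $V_1$. For $j\notin J$ it follows from (C2) and the boundedness of $V_1'$.

*Step 4. The function $W$.* Choose a $C^\infty$ function $\chi:R\to[0,1]$, with compact support in $\bigcup I_j$, which equals $1$ exactly on $\bigcup g_j(B_j)$. This is possible because every closed set is the zero set of a nonnegative $C^\infty$ function. Put $M_1=2\sup|V_1|+1$ and
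$$V=V_0+\varepsilon V_1,\qquad \widetilde W=W_0+\varepsilon\big(\chi\Omega-(1-\chi)M_1\big).$$
Fix $\varepsilon$ so small that (11) holds, $V$ is strictly increasing, and the slopes of $\widetilde W$ satisfy the bounds required of $W'$. On $\Pi$,
$$G_V-\widetilde W=\chi\big[L_0+\varepsilon(G_{V_1}-\Omega)\big]+(1-\chi)\big[L_0+\varepsilon(G_{V_1}+M_1)\big]\ge\varepsilon(1-\chi),$$
where terms multiplied by $\chi$ are read as zero outside $\bigcup I_j$. By (11), this function vanishes exactly when $Y\in g_j(B_j)$ and $X=\zeta_j(Y)$ for some $j$, that is, exactly on $\Gamma$.

Finally, obtain $W$ from $\widetilde W$ by replacing $W_0$ with its convolution with a narrow even mollifier. This changes $\widetilde W$ by less than $\varepsilon/2$, and only near the corners of $W_0$, where $\chi=0$. The new slopes there lie between the two adjacent old ones. So the slope bounds, the inequality and the zero set are preserved. Lemma 3 is proved. □

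## 5. Optimal Programs: Proof of Theorem 3

Take the objects given by Lemma 3. The stated values of $N$ come from Cases 1 and 2 of Lemma 2. For $\alpha>0$, the conclusions of Lemma 3 remain true if $B,h,V,W$ are replaced by $\alpha B$, $\alpha h(\cdot/\alpha)$, $\alpha V(\cdot/\alpha)$, $\alpha W(\cdot/\alpha)$. We may therefore assume that $|Y|<\min\{\hat x,1-\hat x\}$ on $\Gamma$. Define
$$A=\hat x+B,\qquad F(s)=\hat x+h(s-\hat x),\qquad w(c)=W(c/b_\sigma-\hat x)+\nu,$$
where $\nu=-W(-\hat x)$. Then $w$ is a utility with the required smoothness and slope bound, $A\subset(0,\infty)$, and (i) holds.

For any program, the value losses
$$\ell_t=L(X_t,Y_t)+V(X_{t+1}+\omega_t)-V(X_{t+1})$$
are nonnegative by (2) and (3), and
$$\sum_{t=0}^{T-1}\big(w(by(t))-\nu\big)=V(X_0)-V(X_T)-\sum_{t=0}^{T-1}\ell_t. \tag{12}$$
For $X_0\in B$, set $X_t=h^t(X_0)$ and $Y_t=(\rho X_t-X_{t+1})/\gamma$. Then $(X_t,Y_t)\in\Gamma$, so (5) defines the program described in (ii), and all its losses vanish. By (12), $\mu=\nu$, and a program is good if and only if $\sum\ell_t<\infty$.

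For a good program, $L(X_t,Y_t)\to0$ and $\omega_t\to0$. Hence $x_i(t)\to0$ for $i\ne\sigma$. Since the program is bounded, the distance from $(X_t,Y_t)$ to $\Gamma$ tends to zero. Together with $X_{t+1}=\rho X_t-\gamma Y_t-\omega_t$, this proves (iii).

Now fix a program from (ii), and mark by a tilde any other program with the same initial stock. By (12),
$$\Delta_T:=\sum_{t=0}^{T-1}\big(w(by(t))-w(b\tilde y(t))\big)\ge V(\tilde X_T)-V(X_T). \tag{13}$$
If $\tilde x(T)\ge x(T)$, then $\Delta_T\ge0$. So our program is weakly maximal.

Suppose that $\limsup\Delta_T<0$. Then the other program is good. By (13), there is $\beta>0$ such that $V(\tilde X_T)\le V(X_T)-\beta$ for all large $T$. Choose $T_k\to\infty$ with $\tilde X_{T_k}\to u$ and $X_{T_k}\to v$. By (iii), $u,v\in B$, and for each $t\ge0$ we have $\tilde X_{T_k+t}\to h^t(u)$ and $X_{T_k+t}\to h^t(v)$. Consequently
$$h^t(u)<h^t(v)\quad\text{for all }t\ge0. \tag{14}$$
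At some date $h^t(v)$ belongs to the leftmost of the sets $B_j$. By (14), $h^t(u)$ belongs to it too. From then on the two orbits visit the sets $B_j$ together. When they reach a set on which $h$ is decreasing, their order is reversed, which contradicts (14). Thus our program is optimal. Theorem 3 is proved.

## 6. Proof of Proposition 1

If (i) and (iii) hold and some good program is periodic, then $F$ has a periodic point, and hence so has $f$. The map used in Corollary 1 has none. In the first two cases below it therefore suffices to find a good program of period at most two.

*The case $d=1$.* Every program satisfies $Y_{t+1}\le-\gamma Y_t$. Pair each date $t\ge1$ at which $Y_t>0$ with $t-1$ if $\gamma\le1$, and with $t+1$ if $\gamma>1$. The partner date has a negative value of $Y$, so the pairs are disjoint. The two values $Y,\tilde Y$ in a pair satisfy both $\tilde Y\le-\gamma Y$ and $Y\le-\gamma\tilde Y$. Hence they can be repeated forever by a program (5). At unpaired dates $t\ge1$, the utility is at most $w(\hat c)$. Thus $\mu$ does not exceed the best average utility of a program (5) of period at most two. This best value is attained by compactness, and a program attaining it is good.

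*The case $\xi=1$, $d<1$.* Here $\hat x=1-d/2$. Let $\sup w'<\rho^{-1}\inf w'$. Put $W(Y)=w(b_\sigma(\hat x+Y))$ on $[-\hat x,d/2]$, and extend $W$ affinely to $R$ with slope $\min W'$. For $V=W/2$, the function $G_V(\cdot,Y)$ is nondecreasing. So, on $\Pi$,
$$W(Y)\le G_V(X,Y)+\tfrac12\big(W(Y)+W(-Y)\big).$$
Summing along a good program gives $\mu\le\sup_Y\frac12(W(Y)+W(-Y))$. The function under the supremum is even, and nonincreasing for $Y\ge d/2$. It therefore attains its maximum at some $Y\in[0,d/2]$. The sequences $X_t=Y_t=(-1)^tY$ then define a good program.

*The case $\xi=0$.* Let $f$ be the identity on a set of two points, and suppose that (i) and (ii) hold. Then $F$ has two disjoint periodic orbits, each followed by a good program of the form (5).

Suppose that $Y_t<X_t$ at all dates of one of them. Summing (4) over a period shows that $Y_t<0$ at some date. Increase $Y_t$ at this date by a small $\varepsilon$ in every period, keeping $X_0$ and the rule $X_{t+1}=\rho X_t-\gamma Y_t$. Each $X_t$ decreases by at most $\gamma\varepsilon/d$, so (2) still holds. The average utility now exceeds $\mu$, which is impossible.

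Hence each of the two programs has a date with $Y_t=X_t$, and at that date $X_{t+1}=-\xi X_t=0$. Both orbits thus contain $\hat x$, a contradiction. Proposition 1 is proved.

## 7. Conclusions

For the RSS model with a dominant technique, the golden-rule turnpike holds for all utilities whose nonconcavity is below the explicit and sharp level $\kappa^*$. Apart from the cases $d=1$, $\xi=0$ and $\xi=1$, any higher bound on nonconcavity already permits every Lipschitz dynamics on a compact subset of the line, up to rescaling and a fixed iterate. Thus, although investment in the best type of machine suffices for every utility [6], the amounts invested can be chaotic along every good program. Our utilities are constructed for a given map, and we make no claim that the resulting dynamics persists under perturbation. We leave open the value of the threshold for technologies which do not satisfy (1).
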